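# The Stationarity Gap of Private Multi-Tier Federated Learning Must Grow with the Smoothness Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence bound of Lin, Chen, Han and Brinton for differentially private multi-tier federated learning has a residual stationarity gap that depends on neither the smoothness constant $\beta$ nor the initial suboptimality $\Delta$. We show that no protocol has such a guarantee, and we quantify the missing factor. Consider $N$ records with gradients bounded by $G$, let $\kappa=\beta\Delta/G^2$, and let the trusted nodes split the network into $m$ islands. We allow any interactive protocol without shared secret keys that is $(\epsilon,\delta)$-differentially private, with $\epsilon\le1$, $\delta\le N^{-3}$ and $N\epsilon$ large. For $m\ge3$ equal islands, dimension $M$ and $M\log\kappa\gtrsim m\log(1/\delta)$, the worst-case expected squared gradient norm is at least of order
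$$G^2\min\{1,\;Mm\log\kappa\,\log(1/\delta)/(N\epsilon)^2\}.$$
For $M=1$ we give a protocol that matches this up to a constant. If the whole network is trusted, $M=1$ and $\kappa\ge1/\delta$, the optimal order is instead
$$G^2\min\{1,\;(\log\log\kappa+\log(1/\delta))^2/(N\epsilon)^2\}.$$
In dimension one, trusting the cloud therefore improves the dependence on smoothness exponentially. For two islands we prove a lower bound growing as $(\log\kappa)^{2/3}$, which our upper bound does not match.

**Index Terms.** Federated learning, differential privacy, hierarchical networks, non-convex optimization, lower bounds.

## I. Introduction

Federated learning keeps training records on the devices that own them, and differential privacy (DP) limits what the exchanged messages reveal. In a multi-tier network these messages climb through edge and fog servers to a cloud, and only some of those nodes are trusted. Lin, Chen, Han and Brinton [1] designed M²FDP for this setting. It adds noise wherever a message first leaves the trusted part of the network. For non-convex losses, their Theorem 1 bounds the average squared gradient norm by vanishing terms plus a residual *stationarity gap*.

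That gap involves the dimension, the privacy level and the trust pattern. It contains neither the smoothness constant $\beta$ nor the initial suboptimality $\Delta$. Under such a guarantee, a rough loss landscape would cost extra rounds but no accuracy. Two obstacles make the true cost hard to determine:

- *Agreement is nearly free under approximate DP.* A large $\beta$ lets a stationary point encode many bits. Bits on which many records agree can be released cheaply, so packing arguments stop improving after about $\log(1/\delta)$ bits.
- *Disagreement creates stationary points.* Stronger lower bounds need the records to disagree. Wherever their gradients cancel, the protocol is handed an easy solution.

We address two questions:

1. *How must the gap grow with $\kappa=\beta\Delta/G^2$, where $G$ bounds the gradients?*
2. *Does trust change only the coefficient of this growth, or also its form?*

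### A. Related Work

For private stationary points, Arora et al. [2] and Murata and Suzuki [3] give upper bounds that are polynomial in $\kappa$. Lowy, Ullman and Wright [4] improve them in low dimension. With a trusted cloud, the exponential mechanism on a grid reduces the dependence of the squared error to $(\log\kappa)^2$. The lower bound of [2] does not grow with $\kappa$. The federated lower bounds of [5], [6] concern convex optimization and parameter estimation.

Some dependence on precision is needed even for a median. Under approximate DP it is only an iterated logarithm [7], [8]. A logarithmic dependence is known for locally private quantiles, where each party holds one record [9]. Our logarithmic bound holds for as few as three parties of any size. To our knowledge, the doubly logarithmic law for a trusted cloud is also new.

Our proofs use several earlier ideas. McGregor et al. [10] connected distributed DP with information cost. We use the conditional direct-sum method of Bar-Yossef et al. [11] and a Hellinger inequality of Jayram [12]. Asi et al. [13] apply related arguments to federated selection. Replicating records to gain a factor $\log(1/\delta)$ follows Steinke and Ullman [14], and our Lemma 3 is a variant of their selection bound [15]. Arcsine weights go back to Tardos [16].

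Our protocols build on bracketing and bisection for univariate stationary points [17] and on noisy search and tournaments [18]. They also use the observation that a sparse-vector test can reveal the signs of non-borderline queries for free [19].

### B. Outline and Summary of Contributions

Sec. II gives the model, Sec. III two protocols, and Sec. IV the results. All results use the parameter range in Assumption 2.

- With at least three islands of equal size and sufficiently large $M\log\kappa$, the gap exceeds the noise variance of one private aggregation by a factor of order $\log\kappa$, until it reaches a constant. This is tight in dimension one (Theorem 1 and Corollary 1).
- With a trusted cloud, in dimension one and for $\kappa\ge1/\delta$, we determine the optimal gap up to constants. It grows as $(\log\log\kappa)^2$ (Theorem 2).
- With two large islands, the growth in dimension one lies between $(\log\kappa)^{2/3}$ and $\log\kappa$ (Theorems 1 and 3).

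## II. Preliminaries and System Model

### A. Differential Privacy

A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal M(\mathcal D)\in E]\le e^\epsilon\Pr[\mathcal M(\mathcal D')\in E]+\delta$ for all events $E$ and all datasets $\mathcal D,\mathcal D'$ differing in one record. We use three standard results.

**Group privacy [20]:** Such a mechanism is $(g\epsilon,ge^{g\epsilon}\delta)$-DP for changes of $g$ records.

**Gaussian mechanism [21]:** Assign the cost $a^2/(2v)$ to releasing a statistic of sensitivity $a$ with $\mathcal N(0,v)$ noise. An adaptive sequence of releases whose fixed costs sum to at most $\rho$ is $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP.

**Sparse vector [20, Theorem 3.23]:** Fix a threshold $\theta$ and statistics $f_1,\dots,f_Q$ of sensitivity $a$. Draw independent $\xi_0\sim\mathrm{Lap}(2a/\epsilon)$ and $\xi_j\sim\mathrm{Lap}(4a/\epsilon)$. Releasing the first $j$ with $f_j+\xi_j\le\theta+\xi_0$, or "none", is $(\epsilon,0)$-DP.

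### B. Multi-Tier Network System Model

**System architecture:** The network is a tree with the cloud at the root and devices at the leaves. As in [1], a trusted server has no untrusted server below it. An *island* is a maximal subtree whose servers are all trusted. A device with an untrusted parent is an island by itself.

Let $m$ be the number of islands and $D$ the smallest number of records in an island. A trusted cloud gives $m=1$. Otherwise, the island roots are the nodes at which M²FDP adds noise.

**Threat model:** A protocol may use any computation and any number of rounds. Nodes have independent private coins and share no secret keys. The *transcript* $\Pi$ consists of all messages seen by untrusted nodes, together with the model $\hat w$ that the cloud releases. It must be $(\epsilon,\delta)$-DP.

Transcripts are finite strings. Grouping the conditional probabilities of the messages by sender gives
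$$\Pr[\Pi=\pi]=q_0(\pi)\prod_{c=1}^m q_c(\pi,\mathcal D_c),\tag{1}$$
where $\mathcal D_c$ is the data of island $c$. For $m\ge2$, the factor $q_c$ depends on $\pi$ only through the link above island $c$. So $\Pi$ is private whenever the view of each single untrusted node is, and our lower bounds do not rely on collusion.

### C. Machine Learning Model

The devices hold $N$ records $d_1,\dots,d_N$ in total. The objective is
$$F(w)=\frac1N\sum_{i=1}^N\ell(d_i;w),\qquad w\in\mathbb R^M.$$
This is the objective of [1] on a regular tree with local datasets of equal size.

## III. Proposed Methodology

Both protocols are for $M=1$. We use the normalization of Sec. IV-A: $|\ell'|\le1$, $\ell'$ is $\kappa$-Lipschitz, and $F(0)-\inf F\le1$. Real-valued messages can be rounded with an arbitrarily small effect on the error, so we ignore rounding.

### A. Algorithm 1: Any Trust Pattern

A *query* is a function $\phi$ from records to $[-1,1]$. To answer it at noise level $u$, the root of each island $c$ sends $\frac1N\sum_{i\in c}\phi(d_i)+\mathcal N(0,u^2/m)$, and the upper tiers add these messages. Values of $F'$ can be queried. So can its averages over intervals, which are difference quotients of the loss.

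Set
$$T=\lceil36\log(\kappa N)\rceil,\qquad \rho=\frac{\epsilon^2}{9\log(1/\delta)},\qquad \eta^2=\frac{52\,Tm}{N^2\rho}.$$
Phases 1 and 2 use noise level $\eta$.

1. **Bracketing.** Start from $[0,N]$ and halve the interval $T$ times. Each time, query half the difference between the averages of $F'$ on the two halves, and keep the half that appears larger. Let $w_+$ be the final midpoint. Obtain $w_-$ from $[-N,0]$ in the same way, keeping the half that appears smaller.
2. **Bisection with backtracking.** Walk for $T$ steps on the infinite tree of dyadic subintervals of $[w_-,w_+]$, starting at the root. At each step, query $F'$ at both endpoints and at the midpoint. If the interval is not the root and the endpoint answers do not have signs $(-,+)$, move to the parent. Otherwise move to the left half if the midpoint answer is positive, and to the right half if it is not.
3. **Tournament.** List the $3T$ points queried in Phase 2. Repeat entries until the length is a power of two, at most $6T$. In round $i=0,1,\dots$, query $F'$ at every survivor with noise level $2^{-i/4}\eta$. Pair the survivors and keep from each pair the one with the smaller absolute answer. Output the winner.

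### B. Algorithm 2: Trusted Cloud

The cloud first builds a list of points using exact signs of $F'$, counting zero as positive. The list starts with $0$. Suppose $F'(0)<0$; the other case is its mirror image.

1. Append independent uniform points of $[0,2N]$ until one has $F'\ge0$, or until $\lceil8N\log N\rceil$ have been tried.
2. If such a point is found, bisect between it and $0$ for $\lceil\log_2(2\kappa N^2)\rceil$ steps, always keeping a sign change. Append each midpoint.

Let $x_1,x_2,\dots$ be the list and $Q$ its largest possible length. Set $\tau=\frac8{N\epsilon}\log\frac{Q+1}\delta$. Draw the sparse-vector noises for sensitivity $2/N$. Output the first $x_j$ with $|F'(x_j)|+\xi_j\le3\tau+\xi_0$, or $0$ if there is none.

Appendix D proves that both algorithms are $(\epsilon,\delta)$-DP.

## IV. Analysis of the Stationarity Gap

### A. Analysis Assumptions and Quantities

Throughout, $c,C,c_i,C_i$ denote positive absolute constants, and $C_0$ is sufficiently large.

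**Assumption 1 (Loss functions).** For every record $d$, the gradient $\nabla\ell(d;\cdot)$ has norm at most $G$ and is $\beta$-Lipschitz. Also, $F(0)-\inf F\le\Delta$.

**Assumption 2 (Parameters).** $\kappa=\beta\Delta/G^2\ge16$, $\;0<\epsilon\le1$, $\;0<\delta\le N^{-3}$ and $N\epsilon\ge C_0$.

The *optimal stationarity gap* of a network is
$$\mathcal R=\sup_{\ell}\ \inf_{\text{private protocols}}\ \sup_{\text{datasets}}\ \mathbb E\|\nabla F(\hat w)\|^2/G^2,$$
where both suprema are subject to Assumption 1. Replacing $\ell(d;w)$ by $\ell(d;\Delta w/G)/\Delta$, we may take $G=\Delta=1$ and $\beta=\kappa$.

Define
$$V=\frac{Mm\log(1/\delta)}{(N\epsilon)^2}.$$
Up to a constant, this is the noise variance of one private gradient aggregation. Up to factors fixed by the tree, it is also the gap (b) of [1, Theorem 1] for one local step, one-record minibatches and constant $\alpha_l$.

### B. Main Results

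Assumptions 1 and 2 apply to every statement.

**Theorem 1 (Untrusted cloud).**

(a) If $m\ge3$ and $M\log\kappa\ge C_0\,m\log(1/\delta)$, then
$$\mathcal R\ge c\min\{(mD/N)^2,\ V\log\kappa\}.$$

(b) If $M=1$, then for every $m$, Algorithm 1 achieves $\mathcal R\le C\,V\log(\kappa N)$.

**Corollary 1.** Let $M=1$, $m\ge3$ and $\log\kappa\ge C_0\,m\log(1/\delta)$. Suppose that the islands have equal size, or that $mD^2\epsilon^2\ge\log\kappa\,\log(1/\delta)$. Then
$$\mathcal R=\Theta\big(\min\{1,\ V\log\kappa\}\big).$$

Indeed, these hypotheses give $\kappa\ge N$, and $\mathcal R\le1$ always holds. The first alternative gives $mD=N$, and the second gives $V\log\kappa\le(mD/N)^2$.

**Consequence for M²FDP:** Fix a regular tree with $m\ge3$, and take $M=\epsilon=1$ and $\delta=N^{-3}$. With the settings of Sec. IV-A, the gap in [1] tends to zero as $N$ grows, uniformly in $\kappa$. Theorem 1(a) stays above a positive constant if $\kappa$ grows fast enough. So [1, Theorem 1] cannot hold together with the privacy guarantee claimed there. In the range of Corollary 1, its gap becomes the optimal one after multiplication by $\log\kappa$, up to factors fixed by the tree.

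**Theorem 2 (Trusted cloud).** If $m=M=1$ and $\kappa\ge1/\delta$, then
$$\mathcal R=\Theta\!\left(\min\Big\{1,\ \frac{(\log\log\kappa+\log(1/\delta))^2}{(N\epsilon)^2}\Big\}\right).$$

Take three equal, fully trusted subnetworks under one cloud. Counting noise injections suggests that distrusting the cloud triples the gap. Theorems 1 and 2 show that the ratio is unbounded. With $\epsilon=1$ and $\delta=N^{-3}$, a small constant gap needs $\Theta(\log\log\kappa)$ records if the cloud is trusted. It needs $\Theta(\sqrt{\log\kappa\,\log\log\kappa})$ records if it is not.

An exponential separation appears already with two islands.

**Theorem 3 (Two islands).** If $m=2$, $M=1$, $D\epsilon\ge C_0$ and $\kappa\ge C_0$, then
$$\mathcal R\ge c\min\Big\{\frac{D^2}{N^2},\ \frac{(\log\kappa)^{2/3}}{(N\epsilon)^2}\Big\}.$$

### C. Proof Sketch and Key Intermediate Results

The hard losses are specified by tabulating their derivatives. A *table* is a tuple $h=(h^1,\dots,h^M)$ of functions $[K]\to[-1,1]$, where $[K]=\{1,\dots,K\}$. Extend each function by $-1$ on $(-\infty,0]$, by $+1$ on $[K+1,\infty)$, and linearly between consecutive integers. Write $\bar h$ for the average of the tables in the network.

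**Lemma 1 (Reduction).** Let $2(K+1)\le\kappa$. Suppose that $r$ tables are placed in the network, each as $g$ identical records inside one island, and that $\mathcal R<(gr/N)^2/360$. Then some protocol is $(g\epsilon,ge^{g\epsilon}\delta)$-DP in each table, and its transcript determines $y\in\mathbb R^M$ such that, for all tables,
$$\frac1M\sum_{j=1}^M\Pr\big[|\bar h^j(y_j)|<1/6\big]\ge0.9.\tag{2}$$
If $M=1$, a random rounding $\hat x\in[K]$ of $y$ satisfies, for every $x^*\in[K]$,
$$\Pr\big[\bar h(\hat x)\operatorname{sgn}(\hat x-x^*)<1/6\big]\ge0.45.\tag{3}$$

**Erased thresholds:** Identify $[2^k]$ with $\{-1,+1\}^k$ in lexicographic order. For a word $\sigma$ and a set $E\subseteq[k]$ of *erased columns*, define
$$h_{\sigma,E}(x)=x_t\quad\text{for the least }t\notin E\text{ with }x_t\ne\sigma_t,$$
and $h_{\sigma,E}(x)=0$ if there is no such $t$. This function vanishes at $\sigma$, and it does not depend on $\sigma_t$ for $t\in E$.

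For $x\neq\sigma$, let $t(x)$ be the first column in which $x$ and $\sigma$ differ. If $t(x)\notin E$, then $h_{\sigma,E}(x)=\operatorname{sgn}(x-\sigma)$. So for tables that share $\sigma$,
$$t(x)\text{ is erased in at most a third of the tables}\ \Longrightarrow\ \bar h(x)\operatorname{sgn}(x-\sigma)\ge1/3.\tag{4}$$
The individual tables may oscillate heavily and disagree, while their average keeps a single zero.

Let $\nu$ be the law of a subset of $[n]$ that is uniform given its size, and whose size $s$ has probability $\nu_s\propto[(s+1)(n+1-s)]^{-1/2}$.

**Lemma 2 (Erasure).** Let $m$ islands hold $n$ tables each. Let table $i$ be a function of a vector $z_i\in\{0,1\}^k$, where $z_{it}=1$ means that column $t$ is erased in table $i$. Let $\Pi$ have the form (1) and be $(\epsilon',\delta')$-DP in each table.

Partition the islands into at most three groups. Independently for each column, choose a uniformly random group. In each island of that group, erase the column in an independent $\nu$-distributed set of tables.

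Let $P$ be the law of $\Pi$, and let $P^t$ be its law when column $t$ is instead erased in all tables. Then
$$\frac1k\sum_{t=1}^k\mathrm{TV}(P,P^t)^2\le C_1\,mn^2\Big(\frac{\epsilon'+2}k+2\delta'\Big).$$

With three equal groups, (4) forces an accurate protocol to output $\sigma$. Lemma 2 says that, for large $k$, it behaves almost the same when a typical bit of $\sigma$ is removed from all the data. This contradiction proves Theorem 1(a).

A trusted cloud is not subject to Lemma 2, so Theorem 2 needs another erasure law. Let $\mu$ be the law of a subset of $[n]$ that is uniform given its size, and whose size $s$ has probability $\mu_s\propto6^{-s}$. Note that $\mu_n\ge\frac56\,6^{-n}$.

**Lemma 3 (Selection).** Let $(S_t)$ be finitely many independent samples from $\mu$, and put $z_i=(\mathbf 1[i\in S_t])_t$. Suppose that a mechanism outputs an index $\hat t$ or $\bot$, and is $(1,\delta')$-DP in each $z_i$. Then
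$$\Pr\big[\hat t\ne\bot,\ |S_{\hat t}|>n/6\big]\le2^{1-n/6}+4n^2\delta'.$$

With about $6^n$ columns drawn from $\mu$, some are erased in every table, so $\sigma$ cannot be recovered. By (4), every other approximate zero points to a heavily erased column, and Lemma 3 says that these cannot be found privately. Since $\kappa\approx2^k$, the protocol fails for $n$ of order $\log\log\kappa$.

## V. Conclusion and Future Work

The stationarity gap of private multi-tier learning cannot be independent of smoothness. In dimension one, and in the stated ranges, its optimal growth is $(\log\log\kappa)^2$ with a trusted cloud and $\log\kappa$ with three or more islands.

Three limitations remain. For two islands, our exponents $2/3$ and $1$ differ. For $M\ge2$, we prove only a lower bound. Finally, the one-dimensional laws concern very large $\kappa$: Corollary 1 needs $\log\kappa\gtrsim m\log(1/\delta)$, and the new term in Theorem 2 dominates only when $\log\kappa$ exceeds a power of $1/\delta$.

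## Appendix

### A. Preliminaries and Outline

Appendix B proves the theorems, Appendix C the lemmas, and Appendix D the privacy of the algorithms.

Let $H^2(P,Q)=1-\sum\sqrt{PQ}=\frac12\|\sqrt P-\sqrt Q\|_2^2$. Then $H$ is a metric, $H^2$ is jointly convex, and $\mathrm{TV}^2\le2H^2\le\mathrm{KL}$.

**Fact 1 (Jayram [12]).** For $U\subseteq[r]$, let $P_U=a_0\prod_{c\in U}a'_c\prod_{c\notin U}a_c$ be probability mass functions with nonnegative factors. Then
$$H^2(P_\emptyset,P_{[r]})\le4\sum_{c=1}^rH^2(P_\emptyset,P_{\{c\}}).$$

*Proof.* For disjoint $U,U'$ we have $P_UP_{U'}=P_\emptyset P_{U\cup U'}$, so $H(P_U,P_{U'})=H(P_\emptyset,P_{U\cup U'})$.

Take an even number $p$ of disjoint blocks $U_i$. In a Hilbert space, $\sum_{i<j}\|v_i-v_j\|^2\le p\sum_i\|v_i-v_0\|^2$. A random perfect matching contains each pair with probability $1/(p-1)$. Hence some way of merging the blocks in pairs multiplies $\sum_iH^2(P_\emptyset,P_{U_i})$ by at most $p/(p-1)$.

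Start with the singletons, padded with empty blocks to a power of two, and merge repeatedly. The total factor is at most $\prod_{j\ge1}(1-2^{-j})^{-1}<4$. ∎

**Fact 2.** Let $Z\in\{0,1\}^k$ be random. If the laws of $\Pi$ given any two values of $Z$ satisfy the $(\epsilon',\delta')$-DP inequality, then $I(Z;\Pi)\le\epsilon'+2+2k\delta'$.

*Proof.* Let $P$ be the joint law and $Q$ the product of its marginals. Averaging the DP inequality gives $P(E)\le e^{\epsilon'}Q(E)+\delta'$ for every $E$. Applied to $B=\{P>2e^{\epsilon'}Q\}$, this gives $P(B)\le2\delta'$.

Outside $B$, $\log(P/Q)\le\epsilon'+1$. On $B$,
$$\log(P/Q)\le\log\frac1{P(Z)}\le k+\frac{2^{-k}}{P(Z)}.$$
The last ratio has expectation at most $1$. Taking expectations proves the claim. ∎

### B. Proofs of the Theorems

**Proof of Theorem 1(a).** Set $k=\lfloor\log_2\kappa\rfloor-2$ and $K=2^k$. Set
$$\epsilon'=\tfrac16\log\tfrac1\delta,\qquad g=\min\{D,\lfloor\epsilon'/\epsilon\rfloor\},\qquad\delta'=g\delta^{5/6},$$
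$$n=\min\Big\{\lfloor D/g\rfloor,\ \big\lfloor c_1\sqrt{Mk/(m\epsilon')}\big\rfloor\Big\},$$
with $c_1$ small. For large $C_0$, the hypotheses give $n\ge1$ and $\epsilon'\ge2$. Since $mng\le N$, we also have $mn^2\delta'\le N^2\delta^{5/6}\le N^{-1/2}$.

Split $m'=3\lfloor m/3\rfloor$ of the islands into three equal groups, and give each of these islands $n$ tables. Suppose that $\mathcal R<(gm'n/N)^2/360$. The protocol of Lemma 1 is then $(\epsilon',\delta')$-DP in each table.

Draw independent uniform words $\sigma^1,\dots,\sigma^M$. Let component $j$ of every table be an erased threshold for $\sigma^j$. Erase the $Mk$ columns $(j,t)$ as in Lemma 2.

No column is erased in more than a third of the tables. By (4) and $\bar h^j(\sigma^j)=0$,
$$|\bar h^j(y)|\ge\tfrac13\min\{1,|y-\sigma^j|\}\quad\text{for all real }y.\tag{5}$$
Let $\hat x^j$ be the element of $[K]$ nearest to $y_j$. By (2) and (5), the average of $\Pr[\hat x^j_t=\sigma^j_t]$ over all columns is at least $0.9$.

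If column $(j,t)$ is erased everywhere, the data are independent of $\sigma^j_t$, and this probability is $1/2$. So the total variation distance in Lemma 2, averaged over the columns and the words, is at least $0.4$.

Now apply Lemma 2 with $Mk$ columns, conditionally on the words. It bounds the mean square of that distance by $C_1(2c_1^2+2N^{-1/2})$. This is below $0.16$ for small $c_1$ and large $C_0$, a contradiction.

Thus $\mathcal R\ge(gm'n/N)^2/360$. Finally, $m'\ge m/2$ and $gn\ge c\min\{D,\sqrt{Mk\epsilon'/m}/\epsilon\}$, which give the claim. ∎

**Proof of Theorem 1(b).** We show that $\mathbb E|F'(\hat w)|^2=O(\eta^2)$. Note that $\eta\ge1/N$.

*Phase 1.* Let $X_j$ be the average of $F'$ on the interval kept after $j$ halvings of $[0,N]$. Assumption 1 gives $X_0\ge-1/N$.

If the two halves have averages $X_j\pm u\eta$ with $u\ge0$, the smaller one is kept with probability $p=\Phi(-u)$, where $\Phi$ is the standard normal distribution function. The normal hazard rate exceeds $1/2$ on $[0,\infty)$. Hence $p\le\frac12e^{-u/2}\le(1+e^{u/2})^{-1}$, and so
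$$(1-p)e^{-u/2}+pe^{u/2}\le1.$$
Thus $e^{-X_j/(2\eta)}$ is a supermartingale, and $\Pr[X_T\le X_0-v]\le e^{-v/(2\eta)}$ for $v\ge0$. Also $|F'(w_+)-X_T|\le\kappa N2^{-T}\le1/N$. Together with the symmetric argument for $w_-$, this gives
$$\mathbb E\min\{F'(w_+),0\}^2+\mathbb E\max\{F'(w_-),0\}^2=O(\eta^2).\tag{6}$$

*Phase 2.* Let $Y$ be the minimum of $|F'|$ over the queried points, which include $w_\pm$. By (6), the event that $F'(w_-)\ge0$ or $F'(w_+)\le0$ contributes $O(\eta^2)$ to $\mathbb EY^2$. Assume it does not occur.

Call an interval *good* if the true signs at its endpoints are $(-,+)$, and *bad* otherwise. The root is good. Call a step *clean* if its three noises are below $2\eta$ in absolute value. Steps are independently unclean with probability below $1/6$. By Hoeffding's inequality, at most $T/3$ are unclean, except with probability $e^{-T/18}\le N^{-2}$.

Suppose that at most $T/3$ steps are unclean and that $Y>2\eta$. Then clean steps see the correct signs. Consider the path from the root to the current interval, and let $\Psi$ be its number of good non-root intervals minus its number of bad ones.

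A clean step appends a good interval or removes a bad one, so it raises $\Psi$ by one. Any other step lowers $\Psi$ by at most one. At the end $\Psi\ge T/3$, so the path contains a good interval of depth at least $T/3$.

The endpoints of that interval were queried, and they satisfy $|F'|\le2\kappa N2^{-T/3}\le1/N\le\eta$. This contradicts $Y>2\eta$. Since $Y\le1$ always, $\mathbb EY^2=O(\eta^2)$.

*Phase 3.* In round $i$, fix a survivor that minimizes $|F'|$. The minimum over the survivors rises by at most the sum of the two absolute noises in its match. These noises are fresh, so the rise has $L^2$ norm at most $2\cdot2^{-i/4}\eta$. Summing over the rounds completes the proof. ∎

**Proof of Theorem 2.** *Upper bound.* Suppose $F'(0)<0$. The average of $F'$ on $[0,2N]$ is at least $-1/(2N)$, and $F'\le1$. So $F'>-1/N$ on at least a $1/(4N)$ fraction of this interval.

Except with probability $N^{-2}$, the list therefore contains such a point. Either that point has $|F'|<1/N$, or bisection is run and ends with a bracket of length at most $1/(\kappa N)$. In both cases some listed point has $|F'|\le1/N\le\tau$.

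Except with probability $\delta$, all Laplace noises are at most $\tau$ in absolute value. The algorithm then stops no later than the first point with $|F'|\le\tau$, and its output has $|F'|\le5\tau$. Hence $\mathcal R\le25\tau^2+2N^{-2}$. This suffices, because $\log((Q+1)/\delta)=O(\log\log\kappa+\log(1/\delta))$.

*The $\log\log\kappa$ term.* Set
$$g=\lfloor1/\epsilon\rfloor,\qquad n=\big\lfloor\tfrac14\min\{\log\log\kappa,N\epsilon\}\big\rfloor,\qquad k=6^{n+2},\qquad\delta'=eg\delta.$$
For large $C_0$ we have $n\ge60$, $2(2^k+1)\le\kappa$ and $n^2\delta'\le e/N$. In particular, the bound of Lemma 3 is below $0.05$.

Suppose that $\mathcal R<(gn/N)^2/360$, and apply Lemma 1 with $n$ tables. Draw a uniform word $\sigma$ and independent sets $S_1,\dots,S_k\sim\mu$. Let table $i$ be the erased threshold for $\sigma$ with erased columns $\{t:i\in S_t\}$.

By (3) with $x^*=\sigma$ and by (4), with probability at least $0.45$ either $\hat x=\sigma$ or $|S_{t(\hat x)}|>n/6$. Given $\sigma$, the index $t(\hat x)$ is a function of the output. So Lemma 3 bounds the probability of the second event by $0.05$.

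The data do not depend on $\sigma_t$ when $S_t=[n]$. Therefore
$$\Pr[\hat x=\sigma]\le\mathbb E\,2^{-\#\{t:S_t=[n]\}}=(1-\mu_n/2)^k\le e^{-15}.$$
This is a contradiction, so $\mathcal R\ge(gn/N)^2/360$.

*The $\log(1/\delta)$ term.* This is a standard packing argument. Take $k=\lfloor\log_2\kappa\rfloor-2$, so that $2^k\ge1/(8\delta)$. Use the single table $h_{\sigma,\emptyset}$, with $g=\min\{N,\lfloor\log(1/\delta)/(6\epsilon)\rfloor\}$.

Suppose that $\mathcal R<(g/N)^2/360$. By (2) and (5), the rounded output equals $\sigma$ with probability at least $0.9$, for every $\sigma$. On any one fixed input, some word is output with probability at most $2^{-k}$. For that word, privacy gives
$$0.9\le\delta^{-1/6}2^{-k}+N\delta^{5/6}\le(8+N)\delta^{5/6},$$
which is false. The larger of the two lower bounds has the claimed order. ∎

**Proof of Theorem 3.** Set $g=\lfloor1/\epsilon\rfloor$, $\delta'=eg\delta$ and
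$$n=2\big\lfloor c_2\min\{(\log\kappa)^{1/3},D\epsilon\}\big\rfloor,\qquad k=C_2n^2,\qquad W=12\cdot6^n,\qquad K=W^k.$$
Here $C_2$ is a large integer. Since $\log K=O(n^3)$, a small $c_2$ ensures $2(K+1)\le\kappa$. For large $C_0$ we have $n\ge60$, and again $n^2\delta'\le e/N$.

Give each island $n/2$ tables. Suppose that $\mathcal R<(gn/N)^2/360$, and take $\hat x$ from Lemma 1.

*The instance.* Identify $[K]$ with the leaves of a complete $W$-ary tree of depth $k$, from left to right. Independently for each internal node $u$:

- Designate a uniformly random child and set $S_v=[n]$ for it. For every other child $v$, draw $S_v\sim\mu$ independently.
- Choose one of the two islands uniformly, and let $E_u$ be a $\nu$-distributed subset of its $n/2$ tables.

Table $i$ *covers* a leaf $x$ if some ancestor $u$ of $x$ meets three conditions:

1. The leaf $x$ descends from a child of $u$ to the left of the designated child.
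2. $i\notin E_u$.
3. $i\in S_v$ for every non-root node $v$ on the path from the root to $u$, including $u$.

Put $h_i(x)=-1$ if table $i$ covers $x$, and $h_i(x)=1/2$ otherwise. Let $x^*$ be the leaf reached by following designated children from the root.

*The protocol must find $x^*$.* A leaf $x<x^*$ is covered by all tables of one island, so $\bar h(x)\le-1/4$.

For $x>x^*$, let $v(x)$ be the first node on the path to $x$ that is not on the path to $x^*$. Only tables in $S_{v(x)}$ can cover $x$. So $\bar h(x)\ge1/4$ whenever $|S_{v(x)}|\le n/6$.

Apply Lemma 3 to $v(\hat x)$, conditionally on all designations and all sets $E_u$. Together with (3), it gives $\Pr[\hat x=x^*]\ge0.4$.

*It cannot do so.* Condition on everything except the sets $E_u$ at the $k$ internal nodes on the path to $x^*$. These sets act as the columns of Lemma 2, with two groups and $\epsilon'=1$. For large $C_2$ and $C_0$, the average total variation distance in that lemma is at most $0.2$.

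Averaging over the conditioning, we find a depth with the following property. If we set $E_u=[n]$ at the node $u$ of that depth on the path to $x^*$, then still $\Pr[\hat x=x^*]\ge0.2$.

In this modified experiment, the designation at $u$ affects the tables only through the sets $S_v$. Given all other variables, the designated child is uniform among the children of $u$ with $S_v=[n]$. Their number has law $1+\mathrm{Bin}(W-1,\mu_n)$. Hence
$$\Pr[\hat x=x^*]\le\mathbb E\frac1{1+\mathrm{Bin}(W-1,\mu_n)}\le\frac1{W\mu_n}\le0.1.$$
This contradiction gives $\mathcal R\ge(gn/N)^2/360$, as required. ∎

### C. Proofs of Lemmas

**Proof of Lemma 1.** Give a record holding table $h$ the loss
$$\ell(h;w)=\frac1M\sum_{j=1}^M\int_0^{\sqrt M w_j}h^j\big((K+1)v\big)\,dv,$$
and give the remaining records zero loss. The gradient has norm at most $1$ and is $2(K+1)$-Lipschitz. Each integral is at least $-1$, because its integrand is $-1$ for $v\le0$ and $+1$ for $v\ge1$. So Assumption 1 holds for all tables.

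With $y=(K+1)\sqrt M\,\hat w$,
$$\|\nabla F(\hat w)\|^2=\Big(\frac{gr}N\Big)^2\frac1M\sum_j\bar h^j(y_j)^2.$$
Markov's inequality gives (2), and group privacy gives the privacy claim.

For $M=1$, choose $\hat x$ uniformly from $\{\lfloor y\rfloor,\lfloor y\rfloor+1\}$ and clamp it to $[K]$. Suppose that $|\bar h(y)|<1/6$. If both integers satisfied $\bar h(x)\operatorname{sgn}(x-x^*)\ge1/6$, they would lie on the same side of $x^*$, and interpolation would give $|\bar h(y)|\ge1/6$.

So one of them violates this inequality. That integer lies in $[K]$, and it is chosen with probability at least $1/2$. This proves (3). ∎

**Proof of Lemma 2.** Condition on the chosen groups $\gamma=(\gamma_t)_t$, and let $P_\gamma$ be the conditional law of $\Pi$. The islands' inputs are now independent.

For an island $c\in\gamma_t$, let $S_{tc}$ be its erased set in column $t$. Write $P_{tc}^{S}$ for the law of $\Pi$ given $S_{tc}=S$, and $P_{tc}^{(s)}$ for its law given $|S_{tc}|=s$. Define
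$$\lambda_{tc}=\sum_{s=0}^{n-1}H\big(P_{tc}^{(s)},P_{tc}^{(s+1)}\big),\qquad\Lambda_t=\sum_{c\in\gamma_t}\lambda_{tc}^2.$$

*Step 1: privacy makes $\Lambda_t$ small on average.* If $\bar Q=(aQ+bQ')/(a+b)$ with $a,b>0$, then
$$a\,\mathrm{KL}(Q\|\bar Q)+b\,\mathrm{KL}(Q'\|\bar Q)\ge\min\{a,b\}\,H^2(Q,Q'),$$
by $\mathrm{KL}\ge2H^2$ and the triangle inequality. For a table $i$ of island $c$, put $I_{it}=I(z_{it};\Pi\mid S_{tc}\setminus\{i\})$. Then
$$\sum_{i\in c}I_{it}\ \ge\sum_{S,\ i\notin S}\min\{\nu(S),\nu(S\cup i)\}\,H^2\big(P_{tc}^S,P_{tc}^{S\cup i}\big)\ \ge\ \sum_{s=0}^{n-1}\omega_s\,H^2\big(P_{tc}^{(s)},P_{tc}^{(s+1)}\big),$$
where $\omega_s=\min\{(n-s)\nu_s,(s+1)\nu_{s+1}\}$. The last step is joint convexity over the $\binom ns(n-s)$ pairs $(S,i)$ with $|S|=s$.

By convexity, the normalizing sum of $\nu$ is at most $\int_0^{n+2}[x(n+2-x)]^{-1/2}dx=\pi$. It follows that
$$\frac1{\omega_s}\le\pi\sqrt{2n}\Big(\frac1{\sqrt{s+1}}+\frac1{\sqrt{n-s}}\Big),\qquad\sum_s\frac1{\omega_s}\le18n.$$
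Cauchy–Schwarz gives $\lambda_{tc}^2\le18n\sum_{i\in c}I_{it}$.

Let $z_{-i}$ denote the vectors of all other tables. Given $z_{-i}$, the bits $z_{it}$ are independent over $t$, and the law of each depends only on $S_{tc}\setminus\{i\}$. Hence
$$\sum_tI_{it}\le\sum_tI(z_{it};\Pi\mid z_{-i})\le I(z_i;\Pi\mid z_{-i}).$$
Applying Fact 2 to each of the $mn$ tables yields
$$\sum_t\Lambda_t\le18\,mn^2(\epsilon'+2+2k\delta').\tag{7}$$

*Step 2: from one island to all islands.* For a set $U$ of islands, let $Q_U$ be the law of $\Pi$ when column $t$ is erased in all tables of $U$ and in no others. This law does not depend on $\gamma_t$.

The law $P_\gamma$ is a mixture of the laws $P_{tc}^{(s)}$, so $H(P_\gamma,P_{tc}^{(s)})\le\lambda_{tc}$ for every $s$. Averaging (1) over independent inputs preserves its product form, and conditioning on $|S_{tc}|$ changes only the factor of island $c$. Fact 1, applied with $s=0$ and then with $s=n$, gives
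$$H^2(P_\gamma,Q_\emptyset)\le4\Lambda_t,\qquad H^2(P_\gamma,Q_{\gamma_t})\le4\Lambda_t.$$
Therefore $H^2(Q_\emptyset,Q_{\gamma_t})\le16\Lambda_t$.

Apply Fact 1 again, now with one factor for each of the at most three groups. It gives $H^2(Q_\emptyset,Q_{\rm all})\le192\,\mathbb E_{\gamma_t}\Lambda_t$. By convexity and the triangle inequality,
$$H^2(P,P^t)\le\mathbb E_\gamma H^2(P_\gamma,Q_{\rm all})\le392\,\mathbb E_\gamma\Lambda_t.$$
Combine this with (7) and $\mathrm{TV}^2\le2H^2$. ∎

**Proof of Lemma 3.** All events below include $\hat t\ne\bot$. Put $b_s=\Pr[|S_{\hat t}|=s]$.

Fix $i$ and $s<n$. Given the other vectors, let $z_i'$ be an independent copy of $z_i$. If $|S_t\setminus\{i\}|=s$, then $z'_{it}=1$ with a probability $p$ that satisfies
$$\frac p{1-p}=\frac{s+1}{6(n-s)}.$$

Consider the event $\{|S_{\hat t}\setminus\{i\}|=s,\ z_{i\hat t}=1,\ z'_{i\hat t}=0\}$. When the mechanism runs on $z_i$, its probability is
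$$(1-p)\Pr[|S_{\hat t}|=s+1,\ i\in S_{\hat t}].$$
When the mechanism runs on $z_i'$ instead, exchangeability of $(z_i,z_i')$ shows that its probability is
$$p\Pr[|S_{\hat t}|=s,\ i\notin S_{\hat t}].$$
Apply DP conditionally on all the vectors, and sum over $i$:
$$(1-p)(s+1)\,b_{s+1}\le e\,p\,(n-s)\,b_s+n\delta'.$$
Dividing through gives
$$b_{s+1}\le\frac e6\,b_s+n\delta'\Big(\frac1{s+1}+\frac1{6(n-s)}\Big)\le\frac{b_s}2+2n\delta'.$$
So $b_s\le2^{-s}+4n\delta'$. Summing over $s>n/6$ proves the lemma. ∎

### D. Privacy Analysis

**Algorithm 1.** Given the earlier transcript, a record affects only its own island's message, with sensitivity $2/N$. A query at noise level $\eta$ therefore costs $2m/(N^2\eta^2)$.

In this unit, Phase 1 costs $2T$, Phase 2 costs $3T$, and Phase 3 costs at most $6T\sum_{i\ge0}2^{-i/2}\le21T$. The total is at most $\rho$. Since $\rho+2\sqrt{\rho\log(1/\delta)}\le\epsilon$, the transcript is $(\epsilon,\delta)$-DP.

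**Algorithm 2.** Fix the uniform points in advance, and fix adjacent datasets $\mathcal D,\mathcal D'$. Each next element of the list, and whether the list ends, is determined by the earlier signs. If all signs agree on the two datasets, the lists coincide and the sparse-vector guarantee applies directly.

Otherwise, let $j^*$ be the first index at which the signs differ. The lists share $x_1,\dots,x_{j^*}$. Also $|F'_{\mathcal D}(x_{j^*})|\le2/N\le\tau$, because changing one record flips this sign. So, except with probability $\delta$, the run on $\mathcal D$ stops by index $j^*$.

Apply the sparse-vector guarantee to the shared prefix. For every event $E$,
$$\Pr_{\mathcal D}[\hat w\in E]\le\Pr_{\mathcal D}[\hat w\in E,\text{ stop by }j^*]+\delta\le e^\epsilon\Pr_{\mathcal D'}[\hat w\in E]+\delta.$$
Hence Algorithm 2 is $(\epsilon,\delta)$-DP. ∎
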